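# Three Reviews per Paper Suffice for Perfect Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Reviewers use rating scales differently, and calibration tries to undo these differences from the scores alone. Tan, Wu, Bei and Xu proved that least square calibration (LSC) perfectly recovers item qualities from noiseless linear scores when a doubly-connected component of reviewers covers all items. Almost no large regular assignment with bounded workload has such a component. We show that perfect recovery holds without one. If each reviewer scores $k$ items and each item receives $r$ reviews, with $(k-2)(r-2)>4$, then almost every assignment guarantees perfect recovery, simultaneously for all distinct qualities and all increasing linear scoring functions. For $k\ge7$, the number of reviews per item that a random assignment needs is exactly three. Three reviews also determine the ranking under increasing polynomial scoring functions of degree $d$, once $k\ge9d^2$. Both guarantees persist, for all but a small fraction of the items, when a small constant fraction of reviewers report arbitrary scores.

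## 1 Introduction

A conference has to compare papers that were scored by different people, each with a private sense of what a score means. Calibration uses the overlaps between their workloads to put the scores on one scale. Since reviews are costly, a basic question is how little overlap is enough.

Earlier work has studied additive biases [14], linear scoring functions [18] and arbitrary miscalibration [21]. For exact recovery under linear functions, there are two kinds of guarantees. The first concerns *generic* qualities. Here the problem is one-dimensional affine rigidity [9, 23], which is governed by Whiteley's matroid on hypergraphs [22]. These results exclude an exceptional set of qualities that depends on the assignment.

The second kind holds for *all* distinct qualities. The main theorem of Tan, Wu, Bei and Xu [20, Theorem 3.4] says that a review graph guarantees perfect recovery exactly when a doubly-connected component covers every item. Their necessity proof builds from the graph an assignment in which no item has more than two reviewers. It therefore leaves open what a given assignment with three or more reviews per item can guarantee.

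**Summary of Contributions.** We prove the conclusion of the theorem of [20], for all distinct qualities at once, for almost every assignment with $(k-2)(r-2)>4$ (Theorem 3.1). The doubly-connected components of these assignments have at most two reviewers. Together with a simple lower bound, this decides whether random assignments guarantee recovery for every pair $(k,r)$ except eight, which we leave open.

We then extend the guarantee to polynomial scoring functions of any fixed degree (Theorem 3.4) and to corrupted reviews (Theorem 3.5). Finally, we show that the guarantee is hard to decide for a given assignment, but can be certified by a spectral condition with an optimal constant (Section 4).

## 2 Problem Formulation

**Assignments.** There are $N$ items and $M\ge1$ reviewers. Reviewer $j$ scores a set $I_j\subseteq[N]$ of at least two items. In a *$(k,r)$-assignment*, every $I_j$ has size $k$ and every item has $r$ reviewers, so $kM=rN$. A *random* $(k,r)$-assignment is chosen uniformly. "With high probability" (w.h.p.) refers to $N\to\infty$ with $k\mid rN$ and all other parameters fixed.

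**Scores and Explanations.** Let $J\subseteq\mathbb R$ be an open interval. Let $\mathcal H_d(J)$ be the class of real polynomials of degree at most $d$ with positive derivative on $J$. A *ground truth* consists of distinct qualities $x^*(i)\in J$ and scoring functions $f_j\in\mathcal H_d(J)$. Reviewer $j$ reports $f_j(x^*(i))$ for $i\in I_j$.

An *explanation* consists of any $x\in J^N$ and $g_1,\dots,g_M\in\mathcal H_d(J)$. Its *agreement sets* are
$$B_j=\{i\in[N]: g_j(x(i))=f_j(x^*(i))\}.$$
It *fits* reviewer $j$ if $I_j\subseteq B_j$. The explanations that fit every reviewer are the zero-error solutions of LSC.

**Design Goal.** We want the observed scores to determine as much as if every reviewer had scored every item.

**Definition 2.1 (Resilience).** An assignment is *$d$-resilient* if, for every $J$ and every ground truth, each explanation that fits all reviewers has $B_j=[N]$ for all $j$.

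In that case $x(i)=g_1^{-1}(f_1(x^*(i)))$ for all $i$, so $x$ ranks the items correctly.

For $d=1$ this is exactly the guarantee of [20]. Their linear program (3) asks for a vector $x$ that is, on each $I_j$, an increasing affine function of the scores, with consecutive gaps at least $1$. Up to scaling, its solutions are the explanations that fit all reviewers. An affine function is determined by two values, so all $B_j$ equal $[N]$ if and only if $x=ax^*+b$ with $a>0$. This is their notion of *perfect recovery*.

**Double Connectivity.** Start with each reviewer as a component. Repeatedly merge two components whose sets of reviewed items share at least two elements. The components that can arise are called *doubly-connected* [20].

## 3 Perfect Recovery from Sparse Assignments

### 3.1 Linear Scoring Functions

Our main result allows the ground truth to be chosen adversarially after the assignment is revealed.

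**Theorem 3.1.** *If $(k-2)(r-2)>4$, then a random $(k,r)$-assignment is $1$-resilient w.h.p. That is, w.h.p., for all distinct qualities and all increasing linear scoring functions, every solution of the LSC linear program is a perfect recovery.*

*Proof Sketch.* The full proof is in Appendices A.1–A.3. Plot item $i$ at $(x^*(i),x(i))$. The points have $2N$ coordinates, and each reviewer imposes $k-2$ collinearity equations. Our hypothesis says precisely that $(k-2)M>2N$.

We reveal the reviews one at a time. Each new equation either lowers the dimension of a component of the solution set or is redundant on it. Redundancy is unlikely unless the reviewer's line contains a constant fraction of all points. It follows that some such line must contain the whole workload of many reviewers. A separate counting argument shows that this line contains every point. ∎

The next result shows that double connectivity does not explain Theorem 3.1, and that two reviews are not enough.

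**Proposition 3.2.** *A random $(k,r)$-assignment satisfies the following w.h.p.*

1. *Every doubly-connected component has at most two reviewers.*
2. *If $k=2$ or $r\le2$, the assignment is not $d$-resilient for any $d$.*

The proof is in Appendix A.4.

**Remark 3.3.** When $\max(k,r)\ge7$, a random assignment is thus $1$-resilient w.h.p. if and only if $\min(k,r)\ge3$. The only undecided pairs are
$$(3,3),\ (3,4),\ (3,5),\ (3,6),\ (4,3),\ (4,4),\ (5,3),\ (6,3).$$
Theorem 3.1 covers $(5,5)$, the workload in the main synthetic experiment of [20].

### 3.2 Handling Polynomial Scoring Functions

For $k>2d$, put
$$\rho=\frac{k}{r(k-2d)},\qquad \lambda_{k,r}=\frac{\sqrt{k-1}+\sqrt{r-1}}{\sqrt{kr}}.$$

**Theorem 3.4.** *Suppose that $k>2d$, $\rho<1/2$ and $\lambda_{k,r}^2+d^2/k+\rho<1$. Then a random $(k,r)$-assignment is $d$-resilient w.h.p. In particular, this holds whenever $d\ge2$, $r\ge3$ and $k\ge9d^2$.*

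A richer hypothesis class can therefore be handled by giving larger batches to fewer reviewers, with no additional reviews. The proof, in Appendix A.3, replaces lines by the curves $f_j(u)=g_j(v)$. For $d\ge2$ this is a uniqueness theorem, and we do not claim an efficient algorithm for finding an explanation.

### 3.3 Handling Corrupted Reviews

**Theorem 3.5.** *Assume the hypotheses of Theorem 3.1 (with $d=1$) or of Theorem 3.4. For every $\eta>0$ there is $\epsilon>0$ such that the following holds w.h.p. For every ground truth, each explanation that fits at least $(1-\epsilon)M$ reviewers has an agreement set of size at least $(1-\eta)N$.*

Suppose that at most $\epsilon M/2$ reviewers report arbitrary scores. Any explanation matching the reports of all but $\epsilon M/2$ reviewers then orders a set of at least $(1-\eta)N$ items correctly. For $d=1$ it recovers those items perfectly. The proof is in Appendix A.3.

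## 4 Connection to Other Problems

### 4.1 Point–Line Realizability

A *drawing* of an assignment places the items at distinct points of $\mathbb R^2$, not all on one line, so that every $I_j$ is collinear. Different reviewers may use the same line.

**Lemma 4.1.** *An assignment is $1$-resilient if and only if it has no drawing.*

This is the lifting viewpoint of scene analysis [22]. It turns Theorem 3.1 into a non-realizability statement for random sparse configurations.

Algebraic counting is a standard route to such statements. Bounds on zero patterns [10, 17] underlie Nelson's theorem that almost all matroids are non-representable [16]. They also underlie Dvir's Sylvester–Gallai bound for random graphs of at least logarithmic degree [5]. Our Lemma A.2 builds on this idea, in the spirit of sample compression [13]. Here the degrees are constant, the equations may barely outnumber the unknowns, and a line may contain a constant fraction of the points.

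**Proposition 4.2.** *Deciding whether an assignment with three items per reviewer fails to be $1$-resilient is $\exists\mathbb R$-complete.*

Thus no polynomial-time test characterizes resilient assignments unless $\mathrm P=\mathrm{NP}$. The proposition is a short consequence of the hardness of matroid representability [12]. Closely related hardness results, for representations with distinct lines, appear in [4, 19].

### 4.2 Spectral Expansion

For a $(k,r)$-assignment, let $\lambda$ be the second largest singular value of its reviewer–item incidence matrix, divided by $\sqrt{kr}$. For a random assignment, $\lambda\le\lambda_{k,r}+o(1)$ w.h.p. [2, Theorem 4(i)].

**Theorem 4.3.** *Every $(k,r)$-assignment with $\lambda<1/2$ is $1$-resilient. The constant $1/2$ cannot be increased.*

The proof uses the radial isotropic position of Barthe and Forster [1, 7], which was applied to incidence problems in [3, 6]. For $k,r\ge15$, the theorem lets an organizer verify the guarantee w.h.p. by one singular value computation. It also covers the Fano plane, where $\lambda=\sqrt2/3$ and no two reviewers share two items. It does not yield Theorem 3.1, since $\lambda_{k,r}>1/2$ for $r\le4$. The proofs for this section are in Appendices A.4 and A.5.

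## 5 Conclusion

Once each item has three reviews and workloads are moderately large, almost every assignment guarantees perfect calibration for every ground truth. The eight pairs in Remark 3.3 remain open, so we do not know whether $(k-2)(r-2)>4$ is necessary. It would also be useful to reduce the workload $9d^2$, and to obtain error bounds under perception noise for equally sparse assignments.

## A Missing Proofs

**Random models.** Give each reviewer $k$ slots. The *configuration model* fills the slots with a uniform arrangement of $r$ copies of each item. With probability bounded away from zero, no reviewer receives an item twice. Conditioned on this event, the assignment is uniform [2, Section 4.1].

The *independent model* fills each slot with an independent uniform item. It becomes the configuration model when conditioned on an event of probability
$$\frac{(rN)!}{(r!)^NN^{rN}}\ge e^{-rN}.$$
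Hence probability bounds transfer to random assignments at a cost of a factor $O(1)$ from the first model and $O(e^{rN})$ from the second.

**Dense and closed sets.** For $B\subseteq[N]$, let $a(B)$ be the number of reviewers with $I_j\subseteq B$.

- $B$ is *$\theta$-dense* if $a(B)/M>\theta|B|/N$.
- $B$ is *$\epsilon$-closed* if at most $\epsilon M$ reviewers satisfy $d^2<|I_j\cap B|<k$. We call these reviewers *exceptional*.
- $B$ is *closed* if it is $0$-closed.

### A.1 Some Agreement Set Is Large and Dense

**Lemma A.1.** *Any two agreement sets are equal or share at most $d^2$ items. Consequently, if an explanation fits at least $(1-\epsilon)M$ reviewers, then every agreement set is $\epsilon$-closed.*

*Proof.* The points $p_i=(x^*(i),x(i))$ are distinct, and $B_j$ indexes those on
$$\Gamma_j=\{(u,v)\in J^2:f_j(u)=g_j(v)\}.$$
If nonempty, $\Gamma_j$ is the graph of the analytic function $g_j^{-1}\circ f_j$ over an open interval. A product of analytic functions vanishes on an interval only if one factor does. So some irreducible factor $Q_j\in\mathbb C[u,v]$ of $f_j(u)-g_j(v)$ vanishes on all of $\Gamma_j$.

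If $Q_j$ and $Q_{j'}$ are proportional, each curve satisfies the other's equation, and $\Gamma_j=\Gamma_{j'}$. Otherwise Bézout's theorem gives $|\Gamma_j\cap\Gamma_{j'}|\le d^2$. Finally, a fitted reviewer $j'$ with $|I_{j'}\cap B_j|>d^2$ has $I_{j'}\subseteq B_{j'}=B_j$. ∎

We use Bézout's inequality in the following form [10]. Let $X\subseteq\mathbb C^n$ be an irreducible variety, and let $P$ be a polynomial of degree at most $q$ that does not vanish identically on $X$. Then the components of $X\cap\{P=0\}$, if any, have dimension $\dim X-1$, and their degrees sum to at most $q\deg X$.

**Lemma A.2.** *Let $V\subseteq\mathbb C^n$ be an algebraic set of dimension at most $D$ whose components have total degree at most $\Delta$. Let $P_{t,i}$, for $t\in[T]$ and $i\in[N]$, be polynomials of degree at most $q$, where $q\ge1$. Let $0<\delta\le1$, and draw $i_1,\dots,i_T$ independently and uniformly from $[N]$. The probability that some $z\in V$ satisfies*
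$$P_{t,i_t}(z)=0\quad\text{and}\quad|\{i:P_{t,i}(z)=0\}|\le\delta N\qquad\text{for all }t$$
*is at most $\Delta q^D2^T\delta^{T-D}$.*

*Proof.* We maintain a list of irreducible varieties, starting with the components of $V$. At step $t$, for each listed $X$, let
$$Z=\{i:P_{t,i}\text{ vanishes identically on }X\}.$$

- If $|Z|>\delta N$, discard $X$.
- Otherwise, if $i_t\in Z$, keep $X$.
- Otherwise, replace $X$ by the components of $X\cap\{P_{t,i_t}=0\}$.

A variety containing a point $z$ as in the statement is never discarded, and $z$ stays in some listed variety. So it suffices to bound the probability that the final list is nonempty.

Give $X$ the weight $\omega(X)=\deg(X)(q/\delta)^{\dim X}\ge1$. Given the past, $X$ is kept with probability at most $\delta$. If it is replaced, its replacements weigh at most $\delta\omega(X)$ in total. Each step therefore multiplies the expected total weight by at most $2\delta$. Markov's inequality gives the bound $\Delta(q/\delta)^D(2\delta)^T$. ∎

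**Lemma A.3.** *Let $k>2d$ and $\theta>0$, and suppose that*
$$\mu:=\min\{1-2\rho,\ 1-\theta-\rho\}>0.$$
*There is $\delta>0$ such that a random $(k,r)$-assignment has the following property with probability $1-O(2^{-N})$. For every $J$ and every ground truth, each explanation that fits at least $(1-\mu/4)M$ reviewers has a $\theta$-dense agreement set of size greater than $\delta N$.*

*Proof.* Put $L=\lceil4/\mu\rceil$ and $K=3(4e)^r(d+1)^{r+1}$. Define the decreasing sequence
$$\delta_0=1,\qquad \delta_{s+1}=\left(\frac{\delta_s}{2K}\right)^{1/\mu},$$
and let $\delta=\delta_L$. Suppose that an assignment, a ground truth and an explanation violate the property. Below, $N$ is large and implied constants depend only on $k,r,d,\theta$.

**Step 1: separating large and small sets.** By pigeonhole, there is $s\in\{0,\dots,L-1\}$ such that at most $\mu M/4$ reviewers have $\delta_{s+1}N<|B_j|\le\delta_sN$. Call an agreement set *large* if its size exceeds $\delta_sN$.

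There are at most $h=\lfloor2/\delta_s\rfloor$ distinct large sets. Indeed, by Lemma A.1, any $h+1$ of them would cover at least $2N-O(1)$ items. Let the union of the large sets have size $\beta N$. By the same lemma, their sizes sum to $\beta N+O(1)$. None is $\theta$-dense, so at most $\theta\beta M+O(1)$ fitted reviewers have a large agreement set.

Let $R$ be the set of fitted reviewers with $|B_j|\le\delta_{s+1}N$. Then
$$|R|\ge(1-\mu/2-\theta\beta)M-O(1).$$
Define
$$T=k|R|,\qquad D=(2-\beta)N+2d(h+|R|).$$
We have $(k-2d)M=N/\rho$. Also $1-\theta\beta-\rho(2-\beta)\ge\mu$ on $[0,1]$, as one checks at the endpoints. Since $\rho<1/2$, it follows that
$$T-D\ \ge\ \frac{\mu N}{2\rho}-O(1)\ \ge\ \mu N.\tag{1}$$

Number the large sets. Let $\ell(i)\in\{0,\dots,h\}$ be the number of a large set containing $i$, or $0$ if there is none. The triple $(s,\ell,R)$ determines $\beta$, $T$ and $D$.

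**Step 2: an algebraic system.** Translating the quality axis does not change agreement sets, so assume $0\in J$. Then $(g_j(v)-f_j(u))/g_j'(0)$ has the form
$$F_w(u,v)=v+w_0+\sum_{n=1}^dw_nu^n+\sum_{n=2}^dw_{d+n-1}v^n,\qquad w\in\mathbb C^{2d}.$$
This polynomial has total degree at most $d+1$ in $(u,v,w)$. For every $w$, it is nonconstant in $(u,v)$.

Now fix any triple $(s,\ell,R)$ with $T-D\ge\mu N$. Introduce variables $p_i\in\mathbb C^2$ for $i\in[N]$, $\hat w^t\in\mathbb C^{2d}$ for $t\in[h]$, and $w^j\in\mathbb C^{2d}$ for $j\in R$. Let $V$ be defined by
$$F_{\hat w^{\ell(i)}}(p_i)=0\qquad\text{whenever }\ell(i)\ne0.$$
The set $V$ depends only on the triple. For fixed coefficient variables, it is a product of $\beta N$ plane curves and $(1-\beta)N$ planes. Hence $\dim V\le D$. By Bézout's inequality, its total degree is at most $(d+1)^N$.

The reviewers in $R$ own $T$ slots. For a slot $t$ owned by $j$, set $P_{t,i}=F_{w^j}(p_i)$. A violation with this triple supplies a point $z\in V$ as in Lemma A.2, with parameter $\delta_{s+1}$. To obtain it, take $p_i=(x^*(i),x(i))$ and let $w^j$ be the coefficients of reviewer $j$. Let $\hat w^t$ be the coefficients of a reviewer whose agreement set is the $t$-th large set, and choose unused $\hat w^t$ arbitrarily.

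**Step 3: the union bound.** Since $D\le T\le rN$, Lemma A.2 bounds the probability of such a point in the independent model by
$$(d+1)^{(r+1)N}\,2^{rN}\,\delta_{s+1}^{\mu N}.$$
For each $s$ there are at most $(3/\delta_s)^N2^{rN}$ pairs $(\ell,R)$, and by (1) every violation is covered. The total is at most
$$\sum_{s=0}^{L-1}\left(\frac{3\cdot4^r(d+1)^{r+1}\delta_{s+1}^{\mu}}{\delta_s}\right)^N=L(2e^r)^{-N}.$$
Passing to random assignments gives $O(2^{-N})$. ∎

### A.2 Proper Closed Sets Are Not Dense

Call $\theta$ *admissible* for $(k,r,d)$ if random $(k,r)$-assignments satisfy both of the following.

- **(a)** W.h.p., no closed set $B\ne[N]$ is $\theta$-dense.
- **(b)** For every $\gamma>0$ there is $\epsilon>0$ such that, w.h.p., no $\epsilon$-closed set with $\gamma N\le|B|\le(1-\gamma)N$ is $\theta$-dense.

**Lemma A.4.** *If $(k-2)(r-2)>4$, then $1/2$ is admissible for $(k,r,1)$.*

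*Proof.* We use a first moment argument in the style of Gallager [8]. Let $H$ be the binary entropy function with natural logarithms. Put
$$m=\frac{k+1}2,\qquad c=\frac{k(r-1)}r,\qquad \sigma_0=\frac2{k+2}.$$
Define $\Psi(\sigma)=H(m\sigma)+m\sigma\log(2m)$ for $\sigma\le\sigma_0$. For larger $\sigma$, put $\Psi(\sigma)=\Psi(\sigma_0)=\log(k+2)$. By the standard entropy bound, a Hamming ball of radius $m\sigma M$, among words of length $M$ over $k+2$ letters, has at most $e^{M\Psi(\sigma)}$ elements.

**Step 1: an entropy inequality.** We claim that, for some $\kappa>0$,
$$\Psi(\sigma)\le(c-\kappa)H(\sigma)\qquad(0<\sigma\le1/2).\tag{2}$$
Since $c$ increases with $r$, it suffices to treat the least allowed $r$ for each $k$. These pairs are listed in the table below, and each has $\tau:=c-m>0$.

The ratio $\Psi/H$ tends to $m<c$ as $\sigma\to0$, and it decreases on $[\sigma_0,1/2]$. By continuity, it is enough to prove $\Psi<cH$ on $(0,\sigma_0]$. The expansion $-(1-u)\log(1-u)=u-\sum_{n\ge2}u^n/(n(n-1))$ gives
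$$G(\sigma):=\frac{\Psi(\sigma)-cH(\sigma)}\sigma=m\log2+\tau(\log\sigma-1)-\sum_{n\ge2}\frac{m^n-c}{n(n-1)}\sigma^{n-1}.$$
Every term of the sum is positive, because $m^2\ge k>c$.

Let $\alpha_1=(m^2-c)/2$, and let $\alpha_2$ be either $0$ or $(m^3-c)/6$. Choose $t>0$ with $\tau/t\le\alpha_1+2\alpha_2t$. The inequalities $\log\sigma\le\log t+\sigma/t-1$ and $\sigma^2\ge2t\sigma-t^2$ yield
$$G(\sigma)\le m\log2+\tau(\log t-2)+\alpha_2t^2.$$
The following choices make the right side negative.

| $(k,r)$ | $\tau$ | $\alpha_1$ | $\alpha_2$ | $t$ | right side |
|---|---|---|---|---|---|
| $(3,7)$ | $4/7$ | $5/7$ | $19/21$ | $2/5$ | $<-0.13$ |
| $(4,5)$ | $7/10$ | $61/40$ | $0$ | $1/2$ | $<-0.15$ |
| $(5,4)$ | $3/4$ | $21/8$ | $0$ | $1/3$ | $<-0.24$ |
| $(6,4)$ | $1$ | $31/8$ | $0$ | $1/3$ | $<-0.67$ |
| $(7,3)$ | $2/3$ | $17/3$ | $89/9$ | $1/11$ | $<-0.07$ |
| $(k,3)$, $k\ge8$ | $\frac{k-3}6$ | $\frac{3k^2-2k+3}{24}$ | $0$ | $1/8$ | $2\log2-\frac{k-3}3<0$ |

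In the last row, the condition on $t$ reads $3k^2-34k+99\ge0$. It holds because the discriminant is negative. This proves (2).

**Step 2: counting patterns.** The empty set is not dense. Fix a nonempty $B\ne[N]$, and put $s=\min(|B|,N-|B|)$ and $\sigma=s/N$. The *pattern* of a reviewer is the set of its slots holding items of $B$. A non-exceptional reviewer has one of $k+2$ patterns: empty, full, or a single slot. Suppose $B$ is $1/2$-dense.

If $|B|\le N/2$, then $B$ occupies $k\sigma M$ slots. The number of full or single-slot patterns is at most
$$a(B)+\big(k\sigma M-ka(B)\big)\le m\sigma M.$$
If $|B|>N/2$, then each empty or single-slot pattern uses at least $k-1$ of the $k\sigma M$ slots outside $B$. Again there are at most $m\sigma M$ such patterns.

So if $B$ is closed and dense, its word of patterns lies in a fixed Hamming ball of radius $m\sigma M$. If $B$ is $\epsilon$-closed and dense, the word arises from an element of that ball by overwriting at most $\epsilon M$ letters. For $\epsilon\le1/2$, this multiplies the number of words by at most $e^{M(H(\epsilon)+k\epsilon)}$.

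**Step 3: the first moment.** In the configuration model, the slots holding $B$ form a uniform subset of size $r|B|$. The number of such subsets is
$$\binom{rN}{rs}\ge \frac{e^{rNH(\sigma)}}{\sqrt{8rs}}$$
by [15, Chapter 10, Lemma 7]. For each $s$ there are at most $2e^{NH(\sigma)}$ sets $B$, and $(r-1)N=cM$. By (2), the probability that (a) fails is at most a constant times
$$\sum_{1\le s\le N/2}\sqrt s\,e^{-\kappa MH(s/N)}\le\sum_{1\le s\le N/2}\sqrt s\,(s/N)^{\kappa rs/k}.$$
Each term on the right tends to zero and is at most $\sqrt s\,2^{-\kappa rs/k}$. Dominated convergence proves (a).

For (b), we may take $\gamma\le1/2$. Choose $\epsilon\le1/2$ with $H(\epsilon)+k\epsilon<\kappa H(\gamma)$. The left sum, restricted to $s\ge\gamma N$ and multiplied by $e^{M(H(\epsilon)+k\epsilon)}$, is then exponentially small. ∎

**Lemma A.5.** *Every $\theta>\lambda_{k,r}^2+d^2/k$ is admissible for $(k,r,d)$.*

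*Proof.* For $\phi:[N]\to\mathbb R$, the definition of $\lambda$ gives
$$\frac1M\sum_j\Big(\frac1k\sum_{i\in I_j}\phi(i)\Big)^2\le(\mathbb E\phi)^2+\lambda^2\operatorname{Var}\phi,\tag{3}$$
where the mean and variance refer to a uniform item.

Let $B\ne[N]$ be $\epsilon$-closed. Write $\beta=|B|/N$ and $\beta_j=|I_j\cap B|/k$, so the $\beta_j$ have average $\beta$. By (3), the average of $\beta_j(1-\beta_j)$ is at least $(1-\lambda^2)\beta(1-\beta)$. A non-exceptional reviewer has $\beta_j(1-\beta_j)\le(d^2/k)(1-\beta_j)$. Therefore
$$(1-\lambda^2)\beta\le\frac{d^2}k+\frac\epsilon{1-\beta}.\tag{4}$$
Applying (3) once more,
$$\frac{a(B)}M\le\frac1M\sum_j\beta_j^2\le\beta\big(\lambda^2+(1-\lambda^2)\beta\big)\le\beta\Big(\lambda^2+\frac{d^2}k+\frac\epsilon{1-\beta}\Big).$$
Both (a) and (b) follow, since $\lambda\le\lambda_{k,r}+o(1)$ w.h.p. [2]. ∎

### A.3 Proofs of Theorems 3.1, 3.4 and 3.5

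**Theorem (Restatement).** *Suppose either that $d=1$ and $(k-2)(r-2)>4$, or that $k>2d$, $\rho<1/2$ and $\lambda_{k,r}^2+d^2/k+\rho<1$. Then a random $(k,r)$-assignment is $d$-resilient w.h.p., and the conclusion of Theorem 3.5 holds.*

*Proof.* In the first case, the hypothesis gives $r(k-2)>2k$, so $\rho<1/2$. Take $\theta=1/2$. In the second case, take $\theta$ strictly between $\lambda_{k,r}^2+d^2/k$ and $1-\rho$. In both cases $k>d^2$, the number $\theta$ is admissible by Lemma A.4 or A.5, and Lemma A.3 applies. Let $\mu$ and $\delta$ be as in that lemma.

**Exact recovery.** W.h.p. the assignment satisfies property (a) and the conclusion of Lemma A.3. Take any ground truth and any explanation fitting all reviewers. Some $B_j$ is $\theta$-dense, and it is closed by Lemma A.1. Hence $B_j=[N]$. Every other agreement set has at least $k>d^2$ items, so it also equals $[N]$ by Lemma A.1.

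**Corrupted reviews.** Apply (b) with $\gamma=\min(\delta,\eta)$, and decrease $\epsilon$ so that $\epsilon\le\mu/4$. By Lemmas A.1 and A.3, an explanation fitting at least $(1-\epsilon)M$ reviewers has an $\epsilon$-closed, $\theta$-dense agreement set with more than $\delta N$ items. By (b), this set has more than $(1-\gamma)N\ge(1-\eta)N$ items.

**The special case in Theorem 3.4.** Let $d\ge2$, $r\ge3$ and $k\ge9d^2$. Then $\rho\le3/8$ and $d^2/k\le1/9$. The identity
$$\lambda_{k,r}=\sin\big(\arcsin k^{-1/2}+\arcsin r^{-1/2}\big)$$
shows that $\lambda_{k,r}$ decreases in both arguments for $k,r\ge2$. Thus
$$\lambda_{k,r}^2\le\lambda_{36,3}^2=\frac{37+2\sqrt{70}}{108}<\frac12.$$
Finally, $1/2+1/9+3/8<1$. ∎

### A.4 Proofs of Lemma 4.1 and Propositions 3.2 and 4.2

*Proof of Lemma 4.1.* Suppose a linear explanation fits all reviewers but some $B_j\ne[N]$. The points $(x^*(i),x(i))$ are distinct, and each reviewer's points are collinear. The line through those of reviewer $j$ misses some point. So they form a drawing.

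Conversely, rotate a drawing so that its points $(u_i,v_i)$ have distinct first coordinates. Reviewer $j$'s line is then the graph of an affine function $f_j$. After a shear $v\mapsto v+Cu$ with $C$ large, all $f_j$ are increasing. Take $J=\mathbb R$, $x^*=u$, $x=v$ and $g_j=\mathrm{id}$. This explanation fits every reviewer, but $B_1\ne[N]$. ∎

*Proof of Proposition 3.2.* (1) By induction on merges, a doubly-connected component with $s$ reviewers covers at most $ks-2(s-1)$ items. The first component with more than two reviewers would have $s\in\{3,4\}$. Expose the slots of $s$ given reviewers in the configuration model. Each slot repeats an earlier item with conditional probability $O(1/N)$. So the expected number of such groups is $O(N^sN^{-2(s-1)})=O(1/N)$.

(2) Since $\mathcal H_1(J)\subseteq\mathcal H_d(J)$, it suffices to find a drawing. For $k=2$, any distinct non-collinear points will do.

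For $r\le2$ we follow the necessity argument of [20]. Merge components until no merge is possible. By (1), w.h.p. at least two components remain. Assign them lines with no two parallel and no three concurrent. Each item belongs to at most two components, and two components share at most one item. Place each shared item at the intersection of its two lines. Place the other items at distinct unused points of their own lines. This is a drawing. ∎

*Proof of Proposition 4.2.* The existence of a drawing is an existential sentence over the reals. For hardness we use that real representability of rank-three matroids is $\exists\mathbb R$-complete [12]. We may assume the matroid is simple and has at least four elements. A representation then amounts to distinct points of $\mathbb R^2$ whose collinear triples are exactly the dependent triples.

Create an item for each element and a reviewer for each dependent triple. For each ordered basis $(a,b,c)$ and each element $z$ spanned by neither $\{a,b\}$ nor $\{a,c\}$, add new items $s,t$ and the reviewers
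$$\{a,b,s\},\qquad\{a,c,t\},\qquad\{s,t,z\}.$$
A representation extends to a drawing: for each such addition in turn, intersect a generic line through $z$ with the lines $ab$ and $ac$.

Conversely, suppose a drawing puts a basis $(a,b,c)$ on one line. Elements spanned by $\{a,b\}$ or $\{a,c\}$ lie on that line. Every other element $z$ does too, since its distinct points $s,t$ do. Each new item is collinear with two original ones, so the whole drawing is collinear, a contradiction. Every drawing therefore restricts to a representation. ∎

### A.5 Proof of Theorem 4.3

We use the following form of radial isotropic position [11, Theorem A.2]. Suppose $N$ nonzero vectors in $\mathbb R^3$ are given, and each subspace of dimension $n\in\{1,2\}$ contains fewer than $nN/3$ of them. Then an invertible linear map, followed by normalization, turns them into unit vectors $v_i$ with $\frac1N\sum_iv_iv_i^{\top}=\frac13\mathrm{Id}$.

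Suppose that $\lambda<1/2$ and that the points $p_i$ form a drawing. The items on any line form a proper closed set for $d=1$. By (4), they make up less than a fraction $4/(3k)\le2/3$ of all items. In particular $N\ge4$, so the vectors $(p_i,1)$ satisfy the hypothesis above.

Let $v_i$ be the resulting unit vectors, and put $S_j=\frac1k\sum_{i\in I_j}v_iv_i^{\top}$. This symmetric matrix has trace $1$ and rank at most $2$, so $\|S_j\|_F^2\ge1/2$. Summing (3) over the nine entries of $v_iv_i^\top$ gives
$$\frac12\le\frac1M\sum_j\|S_j\|_F^2\le\frac13+\frac23\lambda^2<\frac12,$$
a contradiction. By Lemma 4.1, the assignment is $1$-resilient.

For optimality, take three items and one reviewer for each pair. The singular values are $2,1,1$, so $\lambda=1/2$, and any triangle is a drawing. ∎
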